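# The Sample Complexity of Robust Selection of the Best under Common Random Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust selection of the best (RSB) seeks, among $k$ simulated alternatives, the one whose worst mean over $m$ input distributions is smallest. Fan, Hong and Zhang gave procedures for this problem and noted that common random numbers can speed them up. We determine, up to an absolute constant, how much any procedure can gain. Let $u$, $v$ and $w\le4\min\{u,v\}$ be known bounds on the variance of a difference between two alternatives, of a difference between two input distributions, and of a difference of such differences. For jointly normal outputs, $k,m\ge2$ and $\alpha\le1/10$, selecting an alternative within $\delta$ of the best with probability $1-\alpha$ takes a worst-case expected number of runs of order exactly
$$km+\frac1{\delta^2}\left[w\,km+u\,k\log\frac1\alpha+v\,m\log\frac{\min\{m,\log_2k\}}{\alpha}\right].$$
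The upper bound holds without normality if $u/\delta^2$, $v/\delta^2$ and $w/\delta^2$ are rounded up to integers. For normal outputs with unknown covariance, it holds with $O(km\log(km/\alpha))$ further runs.

## 1 Introduction

When several input distributions fit the available data, a cautious decision-maker may judge each alternative by its worst mean over them. Fan, Hong and Zhang (2020) formalized this as the RSB problem. With $k$ alternatives and $m$ distributions there are $km$ systems to simulate. Their two-stage Procedure T uses an additive rule, which spreads the error probability over only $k+m-2$ comparisons. It allows the outputs to be dependent, so it can be run with common random numbers (CRN).

CRN can act in two directions in this problem. Two alternatives under the same input distribution can be driven by identical inputs, and their difference may then be almost free of noise. Outputs under two different distribution families may be much harder to synchronize. Procedure T does not profit from such an imbalance, because it gives every system the sample size required by the noisiest pair. In this paper we ask how many runs are really needed, as a function of how well CRN works in each direction.

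### 1.1 Main Contributions

Throughout, $k,m\ge2$ and $\alpha\le1/10$.

First, we prove the lower bound displayed in the abstract (Theorem 1). It applies to every sequential procedure, even one that knows the covariance matrix of its normal outputs. The main example shows that perfectly synchronized alternatives still cost a factor $\log\log k$ when $m\ge\log_2k$.

Second, we give a procedure that attains this bound for normal outputs and known $u,v,w$ (Theorem 2). No logarithmic factor is lost, whatever the relative sizes of the parameters. Thus the product $km$ multiplies only the interaction variance $w$, and the cost of confidence is additive in $k$ and $m$. The two layers of the problem are not symmetric, since only the term in $v$ carries an extra logarithm.

Third, we relax the assumptions in two separate ways. With known variance bounds, the procedure is valid in finite samples for arbitrary output distributions. It remains optimal in order when each of $u,v,w$ is zero or at least $\delta^2$. With normal outputs, the bounds can be estimated at an extra cost that does not depend on $\delta$ (Corollary 1).

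These results concern the worst case over means and covariances. Our constants are large, and the procedure is meant to establish the optimal order rather than for practical use.

### 1.2 Related Literature

Three lines of work are relevant. The first studies RSB and its bandit counterpart, maximin action identification. Gao et al. (2017), Wan, Li and Hong (2024) and Li, Wan and Hong (2025) show that sampling can concentrate on $k+m-1$ systems. Garivier, Kaufmann and Koolen (2016) and Li, Nguyen and Jun (2026) give instance-dependent bounds. This theory assumes independent systems. Li, Wan and Hong also investigate CRN and find that its effect depends on the direction in which it is applied. Our results quantify that dependence in the worst case.

The second studies dependent outputs in single-layer selection. Nelson and Matejcik (1995) give indifference-zone procedures with CRN. Saad, Blanchard and Verzelen (2023) give bounds in terms of pairwise variances, which are sharp up to logarithms for certain covariances. Zhong (2026) gives minimax rates for selection by expected shortfall with shared inputs. None of these problems has the inner maximum that causes the difficulty here.

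The third is computation with noisy bits. If the differences between alternatives are known and the means take two values, RSB resembles the evaluation of a formula in disjunctive normal form. Kenyon and King (1994) bound the cost of that task through the width of the formula, which here corresponds to $m\log m$. Kenyon and Yao (1990) obtain an additive cost of confidence against a bounded number of lies. In RSB the means are real, and the differences that play the role of the formula must also be learned from noisy runs. Our main example adapts the threshold function, whose noisy complexity was found by Feige et al. (1994) and sharpened by Gu, Li and Xu (2025).

We borrow median elimination from Even-Dar, Mannor and Mansour (2006). The idea of searching at constant confidence and then verifying appears in Karnin (2016). Our use of random samples that leave few violators follows Clarkson (1995). The search weights in Section 4.4 solve the convex program that defines the entropy of a convex corner (Csiszár et al. 1990).

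Section 2 sets up the problem, and Sections 3 and 4 give the lower and upper bounds. Section 5 compares them with Procedure T, and Section 6 concludes. Proofs are in the Appendix.

## 2 Robust Selection with Common Random Numbers

Let $X_1,X_2,\dots$ be independent copies of a random $k\times m$ matrix $X$ with finite mean $\mu$. Rows are alternatives and columns are input distributions. The entries of one replication $X_r$ share their random numbers and may be dependent. A *run* reveals one entry $X_{ij,r}$. A procedure chooses each triple $(i,j,r)$ from its past observations and its own randomness. It stops after an almost surely finite number $N$ of runs and selects a row $i^*$.

Write $M_i=\max_j\mu_{ij}$ and $M_*=\min_iM_i$. Given $\delta>0$, row $i$ is *good* if $M_i\le M_*+\delta$. As in Fan, Hong and Zhang (2020), a procedure is *valid* for a class of output distributions if, for each of them, it selects a good row with probability at least $1-\alpha$.

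**Assumption 1.** For all $i,i',j,j'$,
$$\operatorname{Var}[X_{ij}-X_{i'j}]\le u,\qquad \operatorname{Var}[X_{ij}-X_{ij'}]\le v,\qquad \operatorname{Var}[X_{ij}-X_{i'j}-X_{ij'}+X_{i'j'}]\le w,$$
where $0\le w\le4\min\{u,v\}$.

The restriction on $w$ loses nothing, because the first two bounds imply the third with $w=4\min\{u,v\}$. With $\log$ denoting the natural logarithm, put
$$\mathcal R=km+\frac{w}{\delta^2}\,km+\frac{u}{\delta^2}\,k\log\frac1\alpha+\frac{v}{\delta^2}\,m\log\frac{\min\{m,\log_2k\}}{\alpha}.$$

## 3 A Lower Bound for All Procedures

Consider the model
$$X_{ij}=\mu_{ij}+\xi_i+\eta_j+\zeta_{ij},\tag{1}$$
where $\xi_i$, $\eta_j$ and $\zeta_{ij}$ are independent centered normal variables with variances $u/4$, $v/4$ and $w/16$. It satisfies Assumption 1.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for $k,m\ge2$ and $\alpha\le1/10$, every procedure that is valid in model (1) for all $\mu$ satisfies $\sup_\mu\mathbb E_\mu N\ge c_0\mathcal R$.*

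The double logarithm comes from the following example. Split the columns into $2t$ blocks. Create one alternative for each set of $t$ blocks, and let it be protected against the input distributions in those blocks. This takes $\binom{2t}{t}$ alternatives, so $t$ can be of order $\min\{m,\log k\}$. Now raise one column in each of $t-1$ or $t$ blocks. A good alternative must be protected against all the raised columns. When there are $t$ of them, any one could be the one overlooked, so on average each may be overlooked with probability only $\alpha/t$. This forces order $(v/\delta^2)\log(t/\alpha)$ runs in a typical column.

## 4 A Matching RSB Procedure

The procedure repeats a trial until one succeeds. A trial first eliminates all but about $k/\log k$ rows, so that the survivors can be simulated accurately. It then searches among the survivors for a candidate, and finally verifies the candidate.

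### 4.1 Estimating Contrasts

Define
$$a_{ij}=\mu_{ij}-\mu_{i1}-\mu_{1j}+\mu_{11},\qquad b_j=\mu_{1j}-\mu_{11},\qquad c_i=\mu_{i1}-\mu_{11}.$$
At most four runs from one replication give an unbiased observation of any of these, with variance at most $w$, $v$ or $u$, respectively. We use only such observations, so we may assume $\mu_{11}=0$. Then $\mu_{ij}=c_i+x_{ij}$, where $x_{ij}=a_{ij}+b_j$. Let $x_i^*=\max_jx_{ij}$, attained at a fixed column $j_i$. We choose units so that $\delta=34$.

An estimate of *level* $n\ge1$ and *tolerance* $\varepsilon\le1$ is one that *errs*, meaning that it is off by more than $\varepsilon$, with probability at most $e^{-n}$. The tolerance is 1 unless stated otherwise. The *effort* of the estimate is $n/\varepsilon^2$. Let $\sigma^2$ be the relevant variance bound.

- For normal outputs, the mean of $\max\{1,\lceil2n\sigma^2/\varepsilon^2\rceil\}$ observations is such an estimate. It takes $O(1+\text{effort}\cdot\sigma^2/\delta^2)$ runs.
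- For general outputs, use the median of $\lceil8n\rceil$ means of $\lceil4\sigma^2/\varepsilon^2\rceil$ observations each, or one observation if $\sigma=0$. The inequalities of Chebyshev and Hoeffding give the error bound. It takes $O(1+\text{effort}\cdot\lceil\sigma^2/\delta^2\rceil)$ runs.

Each estimate has its own *stream* of fresh replications. When we raise the level of an estimate, we extend its stream and pay only for the final level. A *pilot* is a sample mean with variance at most 1, and counts as effort 1.

Let $\ell=\lceil\log k\rceil+\ell_0$ and $s=2\ell^2$, where $\ell_0$ is a large absolute integer. Then $k\le e^\ell$, and each fixed power of $\ell$ is $O(k)$. Constants in cost bounds may depend on $\ell_0$. Constants in probability bounds of the form $O(1/\ell)$ do not.

Each trial has an error allowance $\beta\le1/160$, and we write $L=\log(1/\beta)$. We track four costs against the following budget.

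| Cost | Number of streams | Effort on the $a_{ij}$ | Effort on the $b_j$ | Effort on the $c_i$ |
|---|---|---|---|---|
| Budget | $km$ | $km+(k+m)L$ | $m(L+\log\ell)$ | $kL$ |

A step is *within budget* if, after an event of probability $O(1/\ell)$ is discarded, each expected cost is at most a constant times its budget.

Call the problem *narrow* if $m<\ell^3$, and *wide* otherwise. In a narrow problem we will estimate all the $b_j$ once and then treat the estimates as the true values. So in Sections 4.2–4.4, a narrow problem has known $b$, and all estimates of $b$ are exact and free.

### 4.2 Inner Layer: Anchors and Nominations

A pair $(g,\theta)$ *brackets* row $i$ on a set $J$ of columns if $g\in J$ and
$$\max_{j\in J}x_{ij}\le\theta\le x_{ig}+1.$$

**Lemma 1.** *Given $n$ rows, $q$ columns and $K\ge\max\{n,2\}$, one can bracket all these rows on these columns with probability at least $1-1/K$. This takes $O(nq)$ streams, effort $O(nq\log K)$ on $a$, and effort $O(q\log K)$ on $b$.*

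For wide problems we use the following construction.

**Setup.**

1. *Anchors.* Draw a uniformly random set $J$ of $\lceil m/\ell\rceil$ columns. Apply Lemma 1 to all rows on $J$ with $K=e^\ell$, obtaining $(g_i,\theta_i)$.
2. *Columns.* For each $j$, take two pilots $p_j,p_j'$ of $b_j$ and put $d_j=7\log\ell+2\log(1+|p_j-p_j'|)$. Take estimates $\hat b_j$ of level $d_j$ and $b_j'$ of level $L+d_j$.
3. *Table.* Let $\tilde a_{ij}$ be estimates of level $3\ell$, and let $A_i=\{j:\tilde a_{ij}+\hat b_j>\theta_i+2\}$.
4. *Resolution.* To *resolve* column $j$, raise new estimates of $b_j,a_{1j},\dots,a_{kj}$ through the levels $3\ell,3\ell+1,\dots,3\ell+\lceil\log m\rceil$. If at some level the resulting estimate of $x_{ij}$ is at most $\theta_i+2$ for every $i$, stop and set $\rho_{ij}=-\infty$ for every $i$. Otherwise let $\rho_{ij}$ be the final estimate of $x_{ij}$.

A table entry is read, or a column resolved, only on request and at most once. In the analysis we regard all these quantities as drawn in advance.

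Call column $j$ *high for $i$* if $x_{ij}>\theta_i$. Call it *bad* if $\hat b_j$ or some $\tilde a_{ij}$ errs. Every column in $A_i$ is high for $i$ or bad.

**Lemma 2.** *In a wide problem, the following hold together with probability $1-O(1/\ell)$.*

- (a) *For every $i$, $\theta_i\le x_{ig_i}+1$, and fewer than $s$ columns are high for $i$.*
- (b) *For all $i,i'$, the entry $\tilde a_{i'j_i}$ does not err, and $|p_{j_i}-b_{j_i}|\le e^\ell$.*
- (c) *At most $m/\ell^6$ columns are bad.*
- (d) *Every finite $\rho_{ij}$ is within 2 of $x_{ij}$. If $x_i^*>\theta_i+4$, then $\rho_{ij_i}$ is finite.*
- (e) *Resolving any set $D$ of columns takes effort $O(m+\ell|D|)$ on $b$, and $k$ times as much on $a$.*

By (e), we can afford to resolve $O(m/\ell)$ columns. The next lemma uses this allowance to find a nearly worst column for most rows.

**Lemma 3.** *There are a preparation and a routine that* nominates *a column for a given row, such that calls to the routine are independent given the preparation. Neither uses $b'$. With probability $1-O(1/\ell)$, the preparation has the following properties.*

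- (i) *For all but at most $k/\ell$* exceptional *rows $i$, a call returns a column with $x_{ij}\ge x_i^*-6$ with probability at least $0.9$.*
- (ii) *Apart from resolutions, a call takes $O(m)$ streams, expected effort $O(m)$ on $a$, and no other effort.*

*The preparation and all the resolutions together are within budget.*

### 4.3 Outer Layer: Screening Alternatives

**Screening.**

1. Draw $\ell^2$ rows uniformly with replacement. Bracket them on all columns, using $K=\ell^2$. To each bracket value add an estimate of $c_i$ of level $3\log\ell$. Let $\tau$ be the smallest sum, attained by row $i_0$.
2. Carry out the preparation of Lemma 3. In a wide problem, $b'$ is taken from the Setup that it uses. In a narrow problem, $b'=b$.
3. For each $i\ne i_0$, make attempts $h=1,\dots,H$, where $H=\lceil2\log_2\ell\rceil$. In attempt $h$, nominate a column $j$ and estimate $a_{ij}$ and $c_i$ at level $L+h+3$. If these two estimates and $b_j'$ add up to at least $\tau-11$, eliminate the row and end its attempts.
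4. Return $\tau$ and the set $S$ of surviving rows, which contains $i_0$.

**Proposition 1.** *For each fixed row $i$, the probability that $i\notin S$ and $M_i<\tau-14$ is at most $\beta$. With probability $1-O(1/\ell)$, we have $|S|\le1+4k/\ell$ and $\min_{i\in S}M_i\le\tau+1$. Screening is within budget.*

### 4.4 Outer Layer: Searching Among the Survivors

Our column estimates are too rough to be all correct, and this creates two dangers. An overestimated column may make the best row look poor. We prevent this by letting each row rely on only $2s$ rough estimates. An underestimated column may make a poor row look best. We find such columns by a weighted random search.

**Search.** Use fresh data, and take estimates $\tilde c_i$ of level $3\ell$ for $i\in S$.

In a narrow problem, bracket the rows of $S$ on all columns, using $K=e^\ell$. Give row $i$ the score $z_i=\tilde c_i+\theta_i$ and the witness $g_i$. Let $\hat\imath$ minimize $z_i$, and go to step 5. In a wide problem, make a new Setup, read the table rows in $S$, and start at step 1.

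1. *Shortlists.* While some $A_i$ with $i\in S$ has more than $2s$ unresolved columns, resolve them. Then let $W_i$ be the unresolved part of $A_i$. This set stays fixed from now on. Take new estimates $a_{ij}'$ of level $3\ell$ for $j\in W_i$.
2. *Scores.* Maintain
$$z_i=\tilde c_i+\max\Big\{\theta_i,\ \max_{j\in W_i}(a_{ij}'+b_j'),\ \max_{j\text{ resolved}}\rho_{ij}\Big\}.\tag{2}$$
The *witness* of row $i$ is a column attaining the maximum, where $\theta_i$ stands for column $g_i$. The *leader* is the first row of $S$ with the smallest score.
3. *Weights.* For $i\in S$, let
$$F_i=\{(j,t):t\in\mathbb Z,\ |t|\le e^\ell,\ \tilde a_{ij}+p_j+t>\theta_i+2\}.$$
Put $F=\bigcup_{i\in S}F_i$ and $\omega_{(j,t)}=(1+|t|)^{-2}$. Let $y>0$ solve
$$\text{maximize }\sum_{f\in F}\omega_f\log y_f\quad\text{subject to }\sum_{f\in F_i}y_f\le1\text{ for all }i\in S.\tag{3}$$
4. *Probing.* Draw a number of probes uniformly from $\{0,\dots,\lceil m/\ell\rceil-1\}$. In each probe, let $i$ be the current leader. Choose $(j,t)\in F_i$ with probability $y_{(j,t)}$, or nothing with the remaining probability, and resolve the chosen column. Let $\hat\imath$ be the final leader.
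5. *Certification.* For each $i\in S$ with witness $j$, let $z_i^\circ$ be the sum of new estimates of $c_i$, $a_{ij}$ and $b_j$ of level $L+3\ell$. Rows with the same witness share the estimate of $b_j$. If the witness comes from the middle term of (2), use $b_j'$ instead of a new estimate of $b_j$. Return $\hat\imath$ and $\lambda=\min_{i\in S}z_i^\circ-3$.

**Proposition 2.** *Let $1\le|S|\le1+4k/\ell$. With probability at least $1-\beta$, $\lambda\le\min_{i\in S}M_i$. With probability $1-O(1/\ell)$, $M_{\hat\imath}\le\lambda+14$. Search is within budget.*

### 4.5 The Procedure

**Procedure C (contrast-based RSB procedure).**

0. *Initialization.* If the problem is narrow, estimate each $b_j$ at level $\log(2m/\alpha)$ and replace $b$ by the estimates. Then run independent trials $\nu=1,2,\dots$ with $\beta=\alpha2^{-\nu}/8$. A trial consists of steps 1–3.
1. *Screening.* Obtain $S$ and $\tau$. Abandon the trial if $|S|>1+4k/\ell$.
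2. *Search.* Obtain $\hat\imath$ and $\lambda$. Put $\Lambda=\min\{\lambda,\tau-14\}$.
3. *Verification.* Bracket row $\hat\imath$ on all columns, using $K=1/\beta$. Let $\bar M$ be the bracket value, plus an estimate of $c_{\hat\imath}$ of level $L$, plus 1. If $\bar M\le\Lambda+32$, stop and select $\hat\imath$.

A trial is also abandoned before any of its four costs would exceed $C_1$ times its budget, where $C_1$ is a large absolute constant.

### 4.6 Statistical Validity and Sample Size

**Theorem 2.** *Let $k,m\ge2$ and $\alpha\le1/10$, and let Assumption 1 hold with known $u,v,w$. There is an absolute constant $C$ for which the following hold.*

- (i) *For jointly normal outputs, Procedure C with sample means is valid, and $\mathbb EN\le C\mathcal R$.*
- (ii) *For arbitrary outputs, Procedure C with medians of means is valid. The same bound holds after $u/\delta^2$, $v/\delta^2$ and $w/\delta^2$ are rounded up to integers in $\mathcal R$.*

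**Corollary 1.** *For $k,m\ge2$ and $\alpha\le1/10$, one procedure is valid for all jointly normal outputs, with unknown covariance, and satisfies*
$$\mathbb EN=O\big(\mathcal R+km\log(km/\alpha)\big).$$
*Here $u,v,w$ are the smallest constants for which Assumption 1 holds.*

## 5 Comparison with Procedure T

Let the outputs be normal, and let $u,v,w$ be as in Corollary 1. Procedure T runs each system at least $4h^2\hat\sigma^2/\delta^2$ times. Here $\hat\sigma^2$ is the largest first-stage sample variance of a pairwise difference, and $h$ is an upper $\alpha/(k+m-2)$ quantile of a Student distribution. We have $\mathbb E\hat\sigma^2\ge\max\{u,v\}$, and $h$ is at least the corresponding normal quantile. So its expected total is at least of order
$$\frac{\max\{u,v\}}{\delta^2}\,km\log\frac{k+m}{\alpha}.$$

The table gives the order of the coefficient of $\sigma^2/\delta^2$ in three cases with $\max\{u,v\}=\sigma^2$.

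| Synchronization | Procedure T, at least | Optimal |
|---|---|---|
| None: $u,v,w\asymp\sigma^2$ | $km\log\frac{k+m}\alpha$ | $km+(k+m)\log\frac1\alpha$ |
| Perfect across alternatives: $u=w=0$ | $km\log\frac{k+m}\alpha$ | $m\log\frac{\min\{m,\log_2k\}}\alpha$ |
| Perfect across distributions: $v=w=0$ | $km\log\frac{k+m}\alpha$ | $k\log\frac1\alpha$ |

For example, take $k=m$ large, $\alpha$ fixed and $\delta\to0$. In the three cases, Procedure T can be improved by factors of order at least $\log k$, $k\log k/\log\log k$ and $k\log k$.

**Remark 1.** The polynomial part of this gain is easy to obtain. Estimate every $a_{ij}$, $b_j$ and $c_i$ to within $\delta/6$, with error probabilities $\alpha/(3km)$, $\alpha/(3m)$ and $\alpha/(3k)$, and select the row that looks best. With known variance bounds, this design is valid and takes $O(\mathcal R\log(km/\alpha))$ runs. Theorems 1 and 2 determine which of its logarithms are necessary.

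## 6 Concluding Remarks

For normal outputs, the three variance bounds of Assumption 1 determine the minimax cost of RSB up to a constant. Reducing $u$ lowers the cost of ruling out the other alternatives. Reducing $v$ lowers the cost of examining the input distributions. Either reduction also limits the coefficient of $km$, because $w\le4\min\{u,v\}$.

We have not determined the optimal cost for an individual covariance matrix, which may be much smaller than $\mathcal R$. We also leave open the leading constant, and whether the extra term in Corollary 1 can be reduced.

## Appendix A: Proof of the Lower Bound

We use Lemma 1 of Kaufmann, Cappé and Garivier (2016) in the following form. Suppose an algorithm adaptively samples independent normal arms of variance $\sigma^2>0$ and stops almost surely. Let $\mathbb P$ and $\mathbb P'$ differ only in the mean of one arm, by $4\delta$, and let $N'$ count the samples of that arm. Then every event $E$ determined at stopping satisfies
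$$\frac{8\delta^2}{\sigma^2}\,\mathbb E_{\mathbb P}N'\ge\operatorname{kl}\big(\mathbb P(E),\mathbb P'(E)\big).\tag{4}$$
Here $\operatorname{kl}$ is the binary relative entropy. It is jointly convex, and $\operatorname{kl}(p,p')$ is at least $2(p-p')^2$ and at least $p\log(1/p')-\log2$.

**Proof of Theorem 1.** We may delete any of the three noises in (1), since a procedure can generate that noise itself and add it to its observations. It suffices to prove a lower bound for each nonzero term of $\mathcal R$.

*The terms $km$ and $wkm/\delta^2$.* Let row 1 be zero. In each other row, let one uniformly chosen entry be $2\delta$ and the rest $-2\delta$. Only row 1 is good.

Fix $i\ge2$ and the choices in the other rows. Let $\mathbb P_j$ be the law when the large entry of row $i$ is in column $j$. Let $\mathbb P_0$ be the law when row $i$ has no large entry. Let $E$ be the event that row 1 is selected after at most $n$ runs in row $i$. Then $\mathbb P_0(E)\le\alpha$. Stop the experiment before the number of runs in row $i$ exceeds $n$, and let $N_j$ count the runs of system $(i,j)$, so that $\sum_jN_j\le n$.

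With no noise, $\mathbb P_j(E)-\mathbb P_0(E)\le\mathbb P_0(N_j\ge1)$. The average over $j$ is at most $1/4$ if $n=m/4$. With only the noise $\zeta$, of variance $\sigma^2=w/16$, inequality (4) gives
$$\mathbb P_j(E)-\mathbb P_0(E)\le\big(4\delta^2\,\mathbb E_0N_j/\sigma^2\big)^{1/2}.$$
The average over $j$ is at most $1/4$ if $n=m\sigma^2/(64\delta^2)$.

In both cases, row $i$ receives more than $n$ runs with average probability at least $1-2\alpha-1/4>1/2$. Summing over $i$ gives $\sup_\mu\mathbb EN\ge(k-1)n/2$.

*The term in $u$.* This is the classical bound of Mannor and Tsitsiklis (2004). Keep only $\xi$ and make each row constant. A run is then either a new sample from one of $k$ normal arms or a repetition of an earlier sample. Compare the row means $(0,2\delta,\dots,2\delta)$ with those obtained by lowering row $i\ge2$ to $-2\delta$. Apply (4) to the event that row 1 is selected. Its right side is at least $0.9\log(1/\alpha)-\log2\ge\frac12\log(1/\alpha)$. Now sum over $i$.

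*The term in $v$.* Keep only $\eta$, and take $\mu_{ij}=a_{ij}+b_j$ with a fixed, known matrix $a$. A run is then either a new sample from one of $m$ normal arms, with means $b_j$ and variance $\sigma^2=v/4$, or a repetition.

Let $t\ge1$ be the largest integer with $2t\le m$ and $\binom{2t}t\le k$. Since $\binom{2t}t\le4^t$, we have $t\ge\frac14\min\{m,\log_2k\}$. Form $2t$ disjoint blocks of $q=\lfloor m/(2t)\rfloor\ge m/(4t)$ columns. For each set $B$ of $t$ blocks, create a row of $a$ that equals $-4\delta$ on the blocks in $B$ and 0 elsewhere. Let any remaining rows equal $4\delta$.

A *pattern* $Z$ is a set of at most $t$ columns lying in distinct blocks. Under $\mathbb P_Z$, let $b_j=4\delta$ on $Z$ and $b_j=0$ elsewhere. Row $B$ has worst mean 0 if $B$ contains all the blocks met by $Z$. Every other row has worst mean at least $4\delta$.

Draw a uniform pattern $Z^+$ of size $t$ and a uniform $j\in Z^+$, and put $Z=Z^+\setminus\{j\}$. Given $Z$, the column $j$ is uniform on the $(t+1)q\ge m/4$ columns of the blocks that $Z$ misses. Let $E(Z,j)$ be the event that the selected row is a set $B$ containing all the blocks met by $Z$, but not the block of $j$.

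For fixed $Z^+$, these $t$ events are disjoint, and each is an error under $\mathbb P_{Z^+}$. Hence $\mathbb P_{Z^+}(E(Z,j))$ is at most $\alpha/t$ on average. Under $\mathbb P_Z$, a good row contains exactly one of the $t+1$ blocks that $Z$ misses. Hence $\mathbb P_Z(E(Z,j))$ is at least $(1-\alpha)t/(t+1)\ge0.45$ on average.

Apply (4) with $\mathbb P=\mathbb P_Z$ and $\mathbb P'=\mathbb P_{Z^+}$, average, and use convexity. This gives
$$\frac{8\delta^2}{\sigma^2}\cdot\frac4m\max_Z\mathbb E_ZN\ge0.45\log\frac t\alpha-\log2\ge0.14\log\frac t\alpha\ge0.04\log\frac{\min\{m,\log_2k\}}\alpha,$$
where the last two steps use $\alpha\le1/10$. ∎

Ties play no role in this argument. Adding distinct constants in $[0,\delta]$ to the rows of the last example makes the best row unique and leaves the good rows unchanged.

## Appendix B: Proofs for Procedure C

### B.1 The Inner Layer

**Proof of Lemma 1.** We use one observation twice. Suppose the maximizing column of a row is estimated to within $\varepsilon$, and fewer than $n'$ columns are not. Then the $n'$ columns with the largest estimates include one whose value is within $2\varepsilon$ of the maximum.

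First consider one row and a failure probability $\gamma\le1/2$. We use median elimination. In round $h$, estimate $a_{ij}$ and $b_j$ for the remaining columns with tolerance $\varepsilon_h=(3/4)^h/120$ and level $\log(2^{h+3}/\gamma)$. Keep the half with the larger sums, rounded up. Each column has an erring estimate with probability at most $\gamma2^{-h}/4$. By Markov's inequality and the observation, the maximum drops by at most $4\varepsilon_h$, except with probability $3\gamma2^{-h}/4$. These drops add up to at most $0.1$.

When one column $g$ remains, estimate $x_{ig}$ to within $0.2$ with failure probability $\gamma/4$. In all we have used $O(q)$ streams and effort
$$O\Big(\sum_{h\ge1}q2^{-h}(16/9)^h\big(h+\log(1/\gamma)\big)\Big)=O\big(q\log(1/\gamma)\big).$$

For $n$ rows, first estimate all the $a_{ij}$ and $b_j$ with tolerance $0.1$ and level $\log(6K^3)$. A column is *spoiled* if one of its $n+1$ estimates errs, which has probability at most $1/(3K^2)$. With probability at least $1-2/(3K)$, fewer than $q/K$ columns are spoiled and no row's maximizer is spoiled. For each row keep the $\lceil q/K\rceil$ columns with the largest estimates. This lowers its maximum by at most $0.4$.

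If $q\le K$, no column is spoiled, and the one kept column is already estimated to within $0.2$. Otherwise, apply the one-row method to each row's kept columns with $\gamma=1/(3K^2)$. The extra effort is $O(n\lceil q/K\rceil\log K)=O(q\log K)$. In either case, each row obtains a column within $0.5$ of its maximum and an estimate of that column's value to within $0.2$. Let $\theta$ be this estimate plus $0.7$. ∎

**Proof of Lemma 2.** (a) The set $J$ misses the $s$ largest entries of a given row with probability at most $(1-s/m)^{m/\ell}\le e^{-2\ell}$. Take a union bound over the rows and apply Lemma 1.

(b) By a union bound and Chebyshev's inequality, the failure probability is at most $k^2e^{-3\ell}+ke^{-2\ell}$.

(c) A column is bad with probability at most $\ell^{-7}+ke^{-3\ell}\le2\ell^{-7}$. Apply Markov's inequality.

(d) Some estimate of the top level $3\ell+\lceil\log m\rceil$ errs with probability at most $(k+1)e^{-3\ell}$. For some $i$, the resolution estimate of $a_{ij_i}$ or $b_{j_i}$ errs at some level with probability at most $4ke^{-3\ell}$. Both claims hold outside these events.

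(e) Consider the amount by which a column's final level exceeds $3\ell$. A column that is high for no row goes beyond level $n$ only if one of its $k+1$ estimates errs at that level. Its expected excess is therefore at most $4e^{-2\ell}$. With probability $1-O(1/\ell)$, the excesses of all such columns add up to at most $m$.

By (a), $D$ contains at most $\min\{|D|,ks\}$ other columns, each with excess at most $\lceil\log m\rceil$. If $\log m\le4\ell$, they contribute at most $4\ell|D|$. Otherwise $ks\le e^{2\ell}\le\sqrt m$, and they contribute $O(m)$. ∎

**Proof of Lemma 3.** In a narrow problem, apply Lemma 1 to the given row with $K=10$. No preparation is needed and no row is exceptional.

In a wide problem, the preparation makes a Setup, with $b'$ left aside. There are two cases.

- *Case 1: $k\le m/\ell^3$.* Nothing more is prepared.
- *Case 2: $k>m/\ell^3$.* *Audit* each row independently with probability $\pi=m/(k\ell^4)<1/\ell$. For each audited row $i$, read its table row and resolve all of $A_i$.

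A call for row $i$ works as follows. For each $j$, raise a new estimate of $a_{ij}$ through the levels $4,5,\dots,3\ell$. Drop $j$ as soon as this estimate plus $\hat b_j$ is at most $\theta_i+2$. Read $\tilde a_{ij}$ for the columns that were not dropped, and keep those in $A_i$. In Case 1, resolve all kept columns. Give a kept column the score $\rho_{ij}$ if it is resolved, and $\tilde a_{ij}+\hat b_j$ otherwise. Add $g_i$ as a candidate with score $\theta_i$, and return the candidate with the highest score. The result depends only on the preparation and on the streams of this call.

Now assume the event of Lemma 2. Call row $i$ exceptional if $j_i$ is bad or if, in Case 2, $A_i$ contains an unresolved bad column. The expected number of rows of the first kind is at most $2k/\ell^7$. A bad column lying in $n$ of the sets $A_i$ stays unresolved with probability $(1-\pi)^n$, and $n(1-\pi)^n\le1/\pi$. So the expected number of rows of the second kind is at most $m/(\ell^6\pi)=k/\ell^2$. By Markov's inequality, at most $k/\ell$ rows are exceptional, with probability $1-O(1/\ell)$.

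For any other row, each candidate $j$ has score at most $x_{ij}+2$. If $x_i^*\le\theta_i+4$, the top score is at least $x_i^*-4$. Otherwise $j_i$ is kept with probability at least $1-\sum_{n\ge4}e^{-n}>0.9$, and its score is then at least $x_i^*-2$. This proves (i).

A column that is neither high for $i$ nor bad passes level $n$ only if the new estimate errs. It therefore takes expected effort $O(1)$. The other columns number at most $s+m/\ell^6$, and each takes effort at most $6\ell$. Since $m\ge\ell^3$, this proves (ii).

The anchors are within budget by Lemma 1. So are the column estimates, including $b'$, because $\mathbb Ed_j\le7\log\ell+2$. In Case 1, at most $ks+m/\ell^6\le3m/\ell$ columns are ever resolved. In Case 2, the expected number resolved is at most $\pi ks+m/\ell^6\le3m/\ell^2$, and reading the audited rows takes expected effort $3\pi k\ell m\le3km$. Lemma 2(e) completes the proof. ∎

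### B.2 The Outer Layer

**Proof of Proposition 1.** Regard all $H$ nominations for each row as drawn in advance. They do not use $b'$. So for a fixed row, the probability that an estimate in one of its elimination tests errs is at most
$$H\beta\ell^{-7}+2\beta\sum_{h\ge1}e^{-h-3}\le\beta.$$
If none errs and the row is eliminated through column $j$, then $M_i\ge\mu_{ij}\ge\tau-14$. This proves the first claim.

With probability $1-O(1/\ell)$, the sum for each sampled row lies in $[M_i-1,M_i+2]$. Then $M_{i_0}\le\tau+1$, and a row with $M_i<\tau-2$ is strictly better than every sampled row. The expected number of rows better than every sampled row is at most $\sum_{n=1}^k(1-n/k)^{\ell^2}\le k/\ell^2$. Hence, with probability $1-O(1/\ell)$, at most $k/\ell$ rows have $M_i<\tau-2$. Condition on this and on a preparation as in Lemma 3.

Consider a row that is not exceptional and has $M_i\ge\tau-2$. Call an attempt *sound* if its nominee has $x_{ij}\ge x_i^*-6$ and its two new estimates do not err. The attempts are sound independently, each with probability at least $1/2$. A sound attempt eliminates the row unless $b_j'$ errs. So the expected number of rows other than $i_0$ that survive $h$ attempts is at most
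$$k2^{-h}+2k/\ell+kH\ell^{-7}.\tag{5}$$
The middle term accounts for a fixed set of at most $2k/\ell$ rows. At $h=H$ the other two terms add up to at most $2k/\ell^2$. Markov's inequality gives $|S|\le1+4k/\ell$ with probability $1-O(1/\ell)$.

Given the past, attempt $h$ takes $O(m)$ streams, expected effort $O(m+L+h)$ on $a$, and effort $O(L+h)$ on $c$. By (5) and $H^2=O(\ell)$, the totals are $O(km)$, $O(km+kL)$ and $O(kL)$. Step 1 is within budget by Lemma 1, since $\ell^2\log\ell=O(k)$. ∎

**Proof of Proposition 2.** *The bound on $\lambda$.* Fix a row $i$ that minimizes $M_i$ over $S$. We have $z_i^\circ\le M_i+3$ unless one of its certification estimates errs or $b'$ errs on $W_i$. The set $W_i$ is chosen without using $b'$ and always has at most $2s$ elements. So the failure probability is at most $3\beta e^{-3\ell}+2s\beta\ell^{-7}\le\beta$.

*The weights.* Suppose the problem is wide. Condition on the anchors, the table and the first pilots $p$, and assume (a) and (b) of Lemma 2. These data determine $y$.

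For each column $j\in\{j_i:i\in S\}$, let $t_j$ be $b_j-p_j$ rounded toward zero. Call $f_j=(j,t_j)$ a *key*. By (b), $|t_j|\le e^\ell$, and $\tilde a_{ij}+p_j+t_j$ is within 2 of $x_{ij}$ for every $i$. This has two consequences.

- If $f_j\in F_i$, then $j$ is high for $i$. So $F_i$ contains fewer than $s$ keys.
- If $x_i^*>\theta_i+4$, then $f_{j_i}\in F_i$.

Let $Q$ be the set of keys in $F$. By the first consequence, the vector $\mathbf 1_Q/s$ satisfies the constraints of (3). The derivative of the objective at $y$ in the direction $\mathbf 1_Q/s-y$ is therefore nonpositive. That is,
$$\sum_{f\in Q}\frac{\omega_f}{y_f}\le s\sum_{f\in F}\omega_f\le3sm.\tag{6}$$

Call column $j$ *hidden* if $\hat b_j$ or $b_j'$ errs. Note that
$$1+|t_j|\le1+|p_j-b_j|\le(1+|p_j-p_j'|)(1+|p_j'-b_j|).$$
Given $p_j'$ as well, the column of a key is hidden with probability at most
$$2e^{-d_j}\le2\ell^{-7}\,\omega_{f_j}\,(1+|p_j'-b_j|)^2.$$
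Averaging over $p_j'$ bounds this by $8\ell^{-7}\omega_{f_j}$.

*The probes.* Let $\Psi$ be the sum of $1/y_f$ over the keys $f\in Q$ whose columns are hidden and unresolved. By (6), its expectation before the first probe is at most $24sm\ell^{-7}=48m\ell^{-5}$.

Call a state *blind* if its leader $i$ has $x_i^*>\theta_i+4$ and $j_i$ is hidden and unresolved. In a blind state, the next probe chooses $f=f_{j_i}$ with probability $y_f$, and $\Psi$ then falls by $1/y_f$. So $\Psi$ falls by at least 1 in conditional expectation. It is nonnegative and never increases.

Imagine making all $\lceil m/\ell\rceil$ probes. The expected number that start in a blind state is then at most $48m\ell^{-5}$. Search stops at a uniformly chosen one of these starting states. So its final state is blind with probability at most $48\ell^{-4}$.

*The final leader.* With probability $1-O(1/\ell)$, the event of Lemma 2 holds, the final state is not blind, and none of the estimates $\tilde c_i$, $a_{ij}'$ or the new estimates in step 5 errs. For the last assertion, there are at most $k(2s+4)$ such estimates, each of level at least $3\ell$.

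We claim that $z_i\ge M_i-5$ for $i=\hat\imath$. If $x_i^*\le\theta_i+4$, this follows from the first term of (2). If not, and $j_i$ is resolved, it follows from the third term and Lemma 2(d). In the remaining case $j_i$ is unresolved, hence not hidden. By (b) it lies in $A_i$, and so in $W_i$, and the claim follows from the second term. In a narrow problem the claim follows directly from Lemma 1.

Next, $z_i^\circ\ge z_i-6$ for every $i\in S$. If the witness $j$ is an anchor or comes from a resolution, then $z_i\le\mu_{ij}+3$ and $z_i^\circ\ge\mu_{ij}-3$. If it comes from $W_i$, both sums use the same $b_j'$, so they differ by at most 4. Therefore
$$\lambda\ge\min_{i\in S}z_i-9=z_{\hat\imath}-9\ge M_{\hat\imath}-14.$$

*The cost.* Since $|S|\ell=O(k)$, reading the table takes effort $O(km)$. The same holds for the estimates $a_{ij}'$ and for the brackets in a narrow problem. More than half of each batch resolved in step 1 is bad, by Lemma 2(a). So step 1 resolves at most $2m/\ell^6$ columns, and step 4 resolves at most $m/\ell$. Lemma 2(e) bounds their cost.

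The estimates $\tilde c_i$ and the certification take effort $O(|S|(L+\ell))=O(kL)$ on $a$ and $c$. New estimates of $b_j$ are needed only for columns in $J$ and resolved columns. They take effort $O((m/\ell)(L+\ell))=O(mL)$. ∎

### B.3 Proof of Theorem 2

In a narrow problem, first condition on the initialization and consider the problem with the replaced $b$.

*Validity.* Fix a best row. Except with probability $\beta$, either it survives screening or $\tau-14\le M_*$. Except with probability $\beta$, we have $\lambda\le\min_{i\in S}M_i$. Together these give $\Lambda\le M_*$. Except with probability $2\beta$, we also have
$$M_{\hat\imath}\le\bar M\le M_{\hat\imath}+3.$$
So a trial selects a row with $M_{\hat\imath}>M_*+32$ with probability at most $4\beta$. Abandoning trials cannot increase this probability. The sum over all trials is at most $\alpha/2$.

In a narrow problem, the initialization changes no $M_i$ by more than 1, except with probability $\alpha/2$. So in every case the selected row is within $34=\delta$ of the best with probability at least $1-\alpha$.

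*Termination.* Ignore the cost limit for the moment. By Propositions 1 and 2, with probability $1-O(1/\ell)-3\beta$ a trial reaches verification with
$$\lambda\le\tau+1,\qquad M_{\hat\imath}\le\lambda+14,\qquad\bar M\le M_{\hat\imath}+3.$$
Then $\Lambda\ge\lambda-15$ and $\bar M\le\Lambda+32$, so the trial makes a selection.

Screening, search and verification are all within budget. By Markov's inequality, a large enough $C_1$ makes the cost limit bind with probability at most $0.04+O(1/\ell)$. Fix $\ell_0$ first and then $C_1$, so that each trial makes a selection with probability at least $3/4$.

*Sample size.* Trial $\nu$ is reached with probability at most $4^{1-\nu}$. Its budget is linear in $L=\log(1/\alpha)+(\nu+3)\log2$. So the expected total costs are at most a constant times the budget with $L=\log(1/\alpha)$.

The effort on $b$ is $O(m\log(\ell/\alpha))$ in a wide problem and $m\log(2m/\alpha)$ in a narrow one. Both are $O\big(m\log(\min\{m,\log_2k\}/\alpha)\big)$. Now convert effort to runs as in Section 4.1. Since $w\le4\min\{u,v\}$, the effort $(k+m)\log(1/\alpha)$ on $a$ is absorbed by the terms in $u$ and $v$. This remains true after rounding up, which proves both parts. ∎

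### B.4 Proof of Corollary 1

Run Procedure C with $\alpha/2$ in place of $\alpha$. Before each trial, take $d+1$ fresh complete replications, where $d=\lceil16\log(3km/\beta)\rceil$. Do the same before the initialization, with $\beta=\alpha/4$. In the step that follows, use bounds $\hat u,\hat v,\hat w$ equal to twice the largest sample variance in each of the three families of Assumption 1. They satisfy $\hat w\le4\min\{\hat u,\hat v\}$, because they come from one sample covariance matrix.

Apply the bound $\mathbb P\{\chi_d^2<d/2\}\le e^{-d/16}$ to a contrast of largest variance in each family. It shows that all three estimated bounds are correct except with probability $\beta$. These failure probabilities add up to less than $\alpha/2$, so the procedure is valid. Each trial still makes a selection with probability at least $1/2$.

Each family has at most $(km)^2$ contrasts, and $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$. Jensen's inequality therefore gives
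$$\mathbb E\hat u\le2u\cdot\frac4d\Big(2\log(km)+\frac d2\log2\Big)\le4u,$$
and likewise for $\hat v$ and $\hat w$. The cost limit bounds the runs of a trial by a linear function of $\hat u,\hat v,\hat w$, whether or not these are correct. Summing over the trials as before, and adding the $km(d+1)$ runs of each variance estimation, proves the corollary. ∎
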